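\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Th}{\mathcal T_h}
\newcommand{\dT}{\partial\mathcal T_h}
\newcommand{\Pp}{\mathcal P_k^\perp}
\newcommand{\B}{\mathscr B}
\newcommand{\n}{\bm n}
\newcommand{\Proj}{\operatorname{Proj}}

\begin{document}

\title{Order Barriers for an HDG Method for Distributed Control of Convection Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for the equal order hybridizable discontinuous Galerkin (HDG) method of Hu, Shen, Singler, Zhang and Zheng for distributed control of convection diffusion equations. We assume stabilization of order one, and quasi-uniform simplicial meshes of a convex polyhedral domain in 2D or 3D. For degrees $k\ge1$ and solutions with Sobolev regularity between $2$ and $k+2$, we find the exact worst case order of the state, adjoint state, fluxes, and control on every fine mesh. If the desired state is the indicator function of a ball, the control has order $3/2$ for all $k\ge1$. With box constraints, smooth data, a regular free boundary, and no boundary singularities, it has order $7/2$ for all $k\ge3$. These two orders are attained on a slight shift of any fine mesh. Finally, in a model problem with point observations the method converges to a wrong answer: along subsequences to the solution of a different control problem in 2D, and to zero in 3D. The only exception is $k=1$ with observation points close to barycenters.
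\end{abstract}

\section{Introduction}
\label{intro}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polyhedral domain, and let $\bm\beta\in[W^{1,\infty}(\Omega)]^d$ satisfy $\nabla\cdot\bm\beta=0$. This paper concerns the distributed control problem
\begin{equation}\label{cost}
\min J(u)=\frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\gamma2\|u\|_{L^2(\Omega)}^2,\qquad\gamma>0,
\end{equation}
where the state $y$ solves
\begin{equation}\label{state}
-\Delta y+\bm\beta\cdot\nabla y=f+u\ \text{ in }\Omega,\qquad y=g\ \text{ on }\partial\Omega .
\end{equation}
The minimizer is characterized by \eqref{state} together with
\begin{equation}\label{adjoint}
-\Delta z-\bm\beta\cdot\nabla z=y_d-y\ \text{ in }\Omega,\qquad z=0\ \text{ on }\partial\Omega,\qquad \gamma u=z .
\end{equation}
The fluxes are $\bm q=-\nabla y$ and $\bm p=-\nabla z$.

HDG methods go back to \cite{CGL}, and Zhu and Celiker \cite{ZC} applied them to distributed control of the Poisson equation. For \eqref{cost}--\eqref{state}, Hu, Shen, Singler, Zhang and Zheng \cite{HSSZZ} used polynomials of degree $k$ for all unknowns and stabilization functions of order one. They proved that $y,z,\bm q,\bm p$ and $u$ converge with order $k+1$ when $y,z\in H^{k+2}(\Omega)$. Their analysis has since been carried over to curved domains \cite{HS}, and the dependence of HDG estimates on $\gamma$ is studied in \cite{LZ}. A different HDG method, with larger scalar spaces and stabilization of order $h^{-1}$, is superconvergent \cite{HSSZZ2}. All of these results are upper bounds.

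Solutions of control problems often lack smoothness for reasons that belong to the model: the desired state jumps, the control is bounded, or the state is observed at points. Continuous finite elements handle each of these situations. Piecewise linear elements give order $2$ for the control for all $L^2$ data, also under box constraints \cite{Hinze}, and they converge for point observations \cite{BDE,BMV}. A DG method for observations by measures is analyzed in \cite{JL}. We ask how far the results of \cite{HSSZZ} can be extended in these directions.

The answer comes from one term. Let $S$ and $S_h$ be the exact and the HDG solution operators of the state equation. We show for $k\ge1$ that
\begin{equation}\label{intro_exp}
S_h=S+\theta Q+O(h^2)\qquad\text{as operators on }L^2(\Omega),
\end{equation}
where $Q$ projects on each element onto the orthogonal polynomials of degree exactly $k$, and $\theta$ is an explicit piecewise constant function of size $h$. So at the scale of the mesh, $S_h$ gains one power of $h$ where $S$ gains two. This has three consequences.
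\begin{enumerate}
\item For $k\ge1$ and $2\le s,t\le k+2$,
\[
\|u-u_h\|_{L^2(\Omega)}\le C\big(h^{s}\|y\|_{H^s(\Omega)}+h^{t-1}\|z\|_{H^t(\Omega)}\big),
\]
and both terms are attained on every fine mesh. The other four errors obey similar sharp bounds. In particular, the Sobolev index $k+2$ of $z$ in \cite{HSSZZ} cannot be lowered, even if only the control is of interest.
\item The order of the control stops at $3/2$ when $y_d$ is the indicator function of a ball. It stops at $7/2$ for box constrained problems with smooth data, a regular free boundary, and a solution that is smooth near $\partial\Omega$. These lower bounds hold on a slight shift of any fine mesh.
\item With point observations and $f=g=0$, the discrete optimizer uses $\theta Q$ to move the observed values with controls supported on single elements. The discrete controls then fail to converge to the optimal control, unless $k=1$ and observation points are close to barycenters. We identify their limits.
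\end{enumerate}

The closest earlier result is the projection estimate of Cockburn, Gopalakrishnan and Sayas \cite{CGS}, extended to convection in \cite{CC}. Its bound for the scalar variable contains the divergence of the flux divided by the stabilization, which is an upper bound for the term $\theta Q$. We also use the orthogonal splitting of traces from \cite{CGS,CFS} and a version of the discrete $H^1$ inequality of \cite{CFQ}. To our knowledge, the matching lower bounds, the two barriers, and the wrong limits are new. They concern bounded stabilization and do not apply to the method of \cite{HSSZZ2}.

Section~\ref{sec:HDG} recalls the method, Section~\ref{sec:analysis} states and proves the results, and Section~\ref{sec:examples} gives two explicit examples.

\section{HDG scheme for the optimal control problem}
\label{sec:HDG}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_s$ for that of $H^s(\Omega)$. If $D$ is a set, $\|\cdot\|_D$ is the norm of $L^2(D)$. The meshes $\Th$ are conforming, simplicial, shape regular, and quasi-uniform, with largest diameter $h\le1$. Derivatives of piecewise smooth functions are taken elementwise, and
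\[
(v,w)=\sum_{K\in\Th}\int_Kvw,\qquad \langle v,w\rangle=\sum_{K\in\Th}\int_{\partial K}vw,\qquad \|v\|_{\dT}^2=\langle v,v\rangle .
\]
Let $W_h$ be the space of piecewise polynomials of degree at most $k$, and let $\bm V_h=W_h^d$. Let $M_h(o)$ consist of the functions that are polynomials of degree at most $k$ on each interior face and vanish on $\partial\Omega$. The $L^2$ projections onto $W_h$ and $\bm V_h$ are both called $\Pi$, and $\Pi_0$ is the projection onto piecewise constants.

Let $\Pp(K)$ be the $L^2(K)$-orthogonal complement of $\mathcal P_{k-1}(K)$ in $\mathcal P_k(K)$, with $\mathcal P_{-1}=\{0\}$. Let $W_h^\perp\subset W_h$ be the corresponding piecewise space, and let $Q$ be the $L^2$ projection onto it.

\subsection{The HDG Formulation}

We eliminate the fluxes from the equations of \cite{HSSZZ}. A pair $(w,\widehat w)$ of an element function and a single valued trace is abbreviated by $w$. We put $X_h=W_h\times M_h(o)$ and identify $\phi\in W_h^\perp$ with $(\phi,0)\in X_h$. Set $[w]=w-\widehat w$ on each $\partial K$, and define $Gw\in\bm V_h$ by
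\begin{equation}\label{defG}
(Gw,\bm r)=(\nabla w,\bm r)-\langle[w],\bm r\cdot\n\rangle\qquad\forall\bm r\in\bm V_h .
\end{equation}
With stabilization functions $\tau_1$ and $\tau_2$, the HDG forms are
\begin{align*}
\B_1(v,w)&=(Gv,Gw)-(\bm\beta v,\nabla w)+\langle\tau_1[v]+\bm\beta\cdot\n\,\widehat v,[w]\rangle,\\
\B_2(v,w)&=(Gv,Gw)+(\bm\beta v,\nabla w)+\langle\tau_2[v]-\bm\beta\cdot\n\,\widehat v,[w]\rangle .
\end{align*}
The method finds $z_h\in X_h$, and a pair $y_h$ of the same kind except that $\widehat y_h=g$ on $\partial\Omega$, such that
\begin{equation}\label{HDG}
\B_1(y_h,w)=(f+u_h,w),\qquad \B_2(z_h,w)=(y_d-y_h,w)\qquad\forall w\in X_h,
\end{equation}
and $\gamma u_h=z_h$. The discrete fluxes are $\bm q_h=-Gy_h$ and $\bm p_h=-Gz_h$.

\subsection{Box constraints and point observations}
\label{sec:variants}

Let $u_a<0<u_b$ be constants, and let $\Proj$ be the projection of $\mathbb R$ onto $[u_a,u_b]$. Under the constraint $u_a\le u\le u_b$, the last equation of \eqref{adjoint} becomes $u=\Proj(z/\gamma)$. We use variational discretization \cite{Hinze}, that is, \eqref{HDG} with $u_h=\Proj(z_h/\gamma)$. The kink of $u$ therefore does not have to be approximated by polynomials.

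For point observations, let $f=g=0$, let $x_1,\dots,x_N\in\Omega$ be distinct, and let $\xi\in\mathbb R^N\setminus\{0\}$. The functional \eqref{cost} is replaced by
\begin{equation}\label{pointcost}
\frac12\sum_{i=1}^N(y(x_i)-\xi_i)^2+\frac\gamma2\|u\|^2 .
\end{equation}
Choose closed elements $K_i\ni x_i$. The discrete control $u_h\in W_h$ minimizes \eqref{pointcost} with $y_h|_{K_i}(x_i)$ in place of $y(x_i)$, where $y_h$ solves the first equation of \eqref{HDG}.

\section{Error Analysis}
\label{sec:analysis}

\subsection{Main results}

We impose the conditions of \cite{HSSZZ} on the stabilization, the third one uniformly in $h$:
\begin{description}
\item[(A1)] $\tau_1$ is constant on each face of each element.
\item[(A2)] $\tau_1=\tau_2+\bm\beta\cdot\n$.
\item[(A3)] $\sigma:=\tau_1-\frac12\bm\beta\cdot\n$ satisfies $\sigma_0\le\sigma\le\sigma_1$ for fixed $\sigma_0,\sigma_1>0$.
\end{description}
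The constants hidden in $\lesssim$, $\gtrsim$, $\simeq$ and $O(\cdot)$ depend on $\Omega,\bm\beta,\gamma,k,\sigma_0,\sigma_1$, the Sobolev indices, and the mesh regularity. In Theorems~\ref{thm2} and~\ref{thm3} they also depend on the data. For functions, $O(\cdot)$ refers to the $L^2$ norm unless we say otherwise.

Since $\bm\beta$ is divergence free, $\tau_1$, $\tau_2$ and $\sigma$ have the same integral over $\partial K$. Hence
\begin{equation}\label{theta}
\theta|_K=\theta_K:=\frac{d\,|K|}{(2k+d)\int_{\partial K}\tau_1}\simeq h .
\end{equation}

\begin{theorem}\label{thm1}
Consider problem \eqref{cost}--\eqref{state}. Let $k\ge1$, $2\le s,t\le k+2$, $y\in H^s(\Omega)$, and $z\in H^t(\Omega)$. Then
\begin{subequations}\label{upper}
\begin{align}
\|y-y_h\|+\|\bm q-\bm q_h\|&\lesssim h^{s-1}\|y\|_s+h^{t}\|z\|_t,\\
\|u-u_h\|+\|z-z_h\|+\|\bm p-\bm p_h\|&\lesssim h^{s}\|y\|_s+h^{t-1}\|z\|_t .
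\end{align}
\end{subequations}
If $s,t\le k+1$, the leading errors are given by
\begin{equation}\label{expansion}
\|y_h-y+\theta Q\Delta y\|+\|z_h-z+\theta Q\Delta z\|\lesssim h^s\|y\|_s+h^t\|z\|_t .
\end{equation}
Moreover, for every sufficiently fine mesh there is a nonzero $\psi\in C_c^\infty(\Omega)$ with the following property. If the exact solution $(y,z)$ is $(\psi,0)$ or $(0,\psi)$, then each of the five errors in \eqref{upper} is $\gtrsim$ the right side of its estimate.
\end{theorem}

The next result concerns fixed data. A mesh may happen to follow a jump or a kink, so we allow it to move. Fix $\chi\in C_c^\infty(\Omega;[0,1])$ and a unit vector $\bm\nu$. A \emph{shift} of $\Th$ is obtained by moving each vertex $x$ to $x+\lambda h\chi(x)\bm\nu$, with one number $\lambda\in[-2,2]$. The resulting piecewise affine map has gradient $I+O(h)$. For small $h$ it is the identity near $\partial\Omega$, so a shift is again a mesh of $\Omega$, and its size and regularity constants change by a factor $1+O(h)$.

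\begin{theorem}\label{thm2}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] In problem \eqref{cost}--\eqref{state}, let $f\in L^2(\Omega)$, $g=0$, and let $y_d$ be the indicator function of a ball with closure in $\Omega$. Then $\|u-u_h\|\lesssim h^{3/2}$.
\item[(ii)] In the box constrained problem, let $\bm\beta,f,y_d$ be smooth on $\overline\Omega$, and let $y,z$ be smooth up to the boundary near $\partial\Omega$. Assume that $\Sigma=\{z=\gamma u_a\}\cup\{z=\gamma u_b\}$ is nonempty and that $\nabla z\ne0$ on $\Sigma$. Then $\|u-u_h\|\lesssim h^{\min\{k+1,\,7/2\}}$.
\end{enumerate}
In each case there are $\chi$ and $\bm\nu$ such that every sufficiently fine mesh has a shift on which
\[
\|u-u_h\|\gtrsim h^{3/2}\ \text{ in case (i)},\qquad \|u-u_h\|\gtrsim h^{7/2}\ \text{ in case (ii) with }k\ge3,
\]
for all stabilizations that satisfy (A1)--(A3).
\end{theorem}

Neither barrier is imposed by the discrete spaces. In case (i), $\Pi z/\gamma$ approximates $u$ with order at least $2$. In case (ii) we will see that $z\in H^5(\Omega)$, so $\Proj(\Pi z/\gamma)$ approximates $u$ with order at least $\min\{k+1,5\}$.

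For point observations, let $\{\phi_j\}$ be an orthonormal basis of $\Pp(K_i)$, and define
\begin{equation}\label{rho}
\rho_{i,h}=\theta_{K_i}^2\sum_j\phi_j(x_i)^2 .
\end{equation}

\begin{theorem}\label{thm3}
Consider the point observation problem with $k\ge0$ on any sequence of meshes with $h\to0$. If $k=1$, assume that the distance from each $x_i$ to the barycenter of $K_i$ is $\gtrsim h$. Then $\rho_{i,h}\simeq h^{2-d}$, and no subsequence of $u_h$ converges to $u$, even weakly. More precisely:
\begin{enumerate}
\item[(i)] Let $d=2$. Along any subsequence with $\rho_{i,h}\to\rho_i$ for all $i$, the controls $u_h$ converge weakly in $L^2(\Omega)$ to the minimizer of
\begin{equation}\label{wrong}
\frac12\sum_{i=1}^N\frac{\gamma}{\gamma+\rho_i}\,(y(x_i)-\xi_i)^2+\frac\gamma2\|u\|^2 .
\end{equation}
\item[(ii)] Let $d=3$. For small $h$ we have $\|u_h\|\simeq h^{1/2}$, and the discrete optimal cost is $\simeq h$.
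\end{enumerate}
\end{theorem}

\subsection{Preliminary material}

Integration by parts and (A2) give, as in \cite[Lemmas 4 and 5]{HSSZZ},
\begin{equation}\label{energy}
\B_1(v,w)=\B_2(w,v),\qquad \B_1(w,w)=\|Gw\|^2+\langle\sigma[w],[w]\rangle\qquad\forall v,w\in X_h .
\end{equation}
Define $S_hF\in X_h$ by $\B_1(S_hF,w)=(F,w)$ for all $w\in X_h$, and define $S_h^*F$ likewise with $\B_2$. By \eqref{energy}, their element components are adjoint operators on $L^2(\Omega)$. The continuous counterparts $S$ and $S^*$ map $H^{-1}(\Omega)$ boundedly to $H^1_0(\Omega)$. By convexity they also map $L^2(\Omega)$ boundedly to $H^2(\Omega)$ \cite{Grisvard}.

We use the norms
\[
\|w\|_{1,h}^2=\|\nabla w\|^2+h^{-1}\|[w]\|_{\dT}^2,\qquad \|F\|_{-1,h}=\|\Pi_0F\|+h\|F\| .
\]
The Poincar\'e inequality on elements gives $\|F\|_{H^{-1}(\Omega)}\lesssim\|F\|_{-1,h}$. Since $d\le3$, the discrete Sobolev inequality \cite[Theorem 5.3]{DE} gives $\|w\|_{L^6(\Omega)}\lesssim\|w\|_{1,h}$ on $X_h$.

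From now on $(\B,\bm b,\tau)$ stands for either $(\B_1,\bm\beta,\tau_1)$ or $(\B_2,-\bm\beta,\tau_2)$. In both cases $\tau-\bm b\cdot\n$ is the other stabilization function. For $\phi\in W_h^\perp$ we have $(G\phi,\bm r)=-(\phi,\nabla\cdot\bm r)=0$. Thus $G\phi=0$, and
\begin{equation}\label{toptest}
\B(v,\phi)=(\bm b\cdot\nabla v,\phi)+\langle(\tau-\bm b\cdot\n)[v],\phi\rangle .
\end{equation}

\begin{lemma}\label{lem:top}
Let $\phi,\phi'\in\Pp(K)$, and let $e$ be a face of $K$. Then
\begin{equation}\label{isometry}
\int_e\phi\phi'=\frac{(2k+d)|e|}{d|K|}\int_K\phi\phi' ,
\end{equation}
and restriction to $e$ is a bijection from $\Pp(K)$ onto $\mathcal P_k(e)$. Both $\int_{\partial K}\tau\phi\phi'$ and $\B(\phi,\phi')$ equal
\begin{equation}\label{toptop}
\theta_K^{-1}\int_K\phi\phi'+O(\|\phi\|_K\|\phi'\|_K).
\end{equation}
\end{lemma}
\begin{proof}
Let $x_e$ be the vertex opposite $e$. Since $(x-x_e)\cdot\nabla\phi-k\phi\in\mathcal P_{k-1}(K)$, the integral of $\nabla\cdot((x-x_e)\phi\phi')$ over $K$ is $(2k+d)\int_K\phi\phi'$. The function $(x-x_e)\cdot\n$ equals $d|K|/|e|$ on $e$ and vanishes on the other faces. This proves \eqref{isometry}. The restriction is therefore injective, and the two spaces have the same dimension.

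By (A1) and (A2), $\tau_1$ and $\tau_2$ differ from their means on each face by $O(h)$. So \eqref{isometry} and \eqref{theta} give \eqref{toptop} for the boundary integral. For $\B$ we use \eqref{toptest}, where $(\bm b\cdot\nabla\phi,\phi')=((\bm b-\Pi_0\bm b)\cdot\nabla\phi,\phi')=O(\|\phi\|_K\|\phi'\|_K)$.
\end{proof}

The next lemma is the trace splitting of \cite{CGS,CFS,CFQ}, in the form that we need.

\begin{lemma}\label{lem:split}
Every $w\in X_h$ can be written as $w=w^\flat+w^\perp$ with $w^\perp\in W_h^\perp$ and $\|w^\flat\|_{1,h}\lesssim\|Gw\|$. If $k\ge1$, then also
\begin{equation}\label{jumpQ}
\|[w]-Qw\|_{\dT}\lesssim h^{1/2}\|Gw\| .
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi\in\Pp(K)$ and $\bm r\in[\Pp(K)]^d$. The divergence theorem gives $\int_{\partial K}\phi\,\bm r\cdot\n=0$. By \eqref{isometry} and shape regularity, $\|\bm r\cdot\n\|_{\partial K}\simeq h^{-1/2}\|\bm r\|_K$. The map $(\phi,\bm r)\mapsto\phi+\bm r\cdot\n$ into $\prod_{e\subset\partial K}\mathcal P_k(e)$ is thus injective, and it is onto by counting dimensions.

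Write $[w]=w^\perp+\bm r\cdot\n$ in this way on each element, and put $w^\flat=w-w^\perp$. Then $[w^\flat]=\bm r\cdot\n$ and $Gw^\flat=Gw$. By \eqref{defG},
\[
\|\bm r\cdot\n\|_{\dT}^2=\langle[w],\bm r\cdot\n\rangle=-(Gw,\bm r)\lesssim h^{1/2}\|Gw\|\,\|\bm r\cdot\n\|_{\dT}.
\]
Testing \eqref{defG} for $w^\flat$ with $\nabla w^\flat$ now gives $\|\nabla w^\flat\|\lesssim\|Gw\|$. Finally, $[w]-Qw=[w^\flat]-Qw^\flat$, and $\|Qw^\flat\|\lesssim h\|\nabla w^\flat\|$ when $k\ge1$.
\end{proof}

The following fact is proved in the appendix.

\begin{lemma}\label{lem:zeros}
If $k\ne1$, the functions in $\Pp(K)$ have no common zero in the closed simplex $K$. If $k=1$, their only common zero is the barycenter.
\end{lemma}

\subsection{Proof of Main Results}

The proof has six steps. Step 1 establishes \eqref{intro_exp}. Steps 2 and 3 prove Theorem~\ref{thm1}, Steps 4 and 5 prove Theorem~\ref{thm2}, and Step 6 proves Theorem~\ref{thm3}.

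\subsubsection{Step 1: An expansion of the error for a single equation.}

For $v\in H^2(\Omega)$, let $v_h$ be the discrete pair with $\widehat v_h=v$ on $\partial\Omega$ and
\[
\B(v_h,w)=(-\Delta v+\bm b\cdot\nabla v,w)\qquad\forall w\in X_h .
\]
The error $E(v)=v_h-v$ is linear in $v$.

\begin{lemma}\label{lem:single}
Let $2\le r\le k+2$ and $v\in H^r(\Omega)$. For $k\ge0$,
\begin{align}
\|E(v)\|+\|Gv_h-\nabla v\|&\lesssim h^{r-1}\|v\|_r,\label{s1}\\
\|E(v)+\theta Q\Delta v\|_{L^\infty(\Omega)}&\lesssim h^{1/2}\|v\|_2 .\label{s2}
\end{align}
For $k\ge1$,
\begin{equation}\label{s3}
\|E(v)\|_{-1,h}\lesssim h^r\|v\|_r,\qquad \|E(v)+\theta Q\Delta v\|\lesssim h^{\min\{r,k+1\}}\|v\|_r .
\end{equation}
\end{lemma}
\begin{proof}
Let $Pv$ be the $L^2$ projection of $v$ onto $\mathcal P_k(e)$ on interior faces, and let $Pv=v$ on $\partial\Omega$. The pair $Iv=(\Pi v,Pv)$ satisfies $GIv=\Pi\nabla v$. Integration by parts gives, for $w\in X_h$,
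\begin{equation}\label{consistency}
\B(v_h-Iv,w)=-(\bm b(v-\Pi v),\nabla w)+\langle m-(\nabla v-\Pi\nabla v)\cdot\n,[w]\rangle,
\end{equation}
where $m=\bm b\cdot\n\,(v-Pv)-\tau(\Pi v-Pv)$. Put $\delta_K=\|v-\Pi v\|_K+h^{1/2}\|v-\Pi v\|_{\partial K}$. Then
\begin{equation}\label{approx}
h^{1/2}\|m\|_{\partial K}\lesssim\delta_K,\qquad\Big(\sum_K\delta_K^2\Big)^{1/2}\lesssim h^{\min\{r,k+1\}}\|v\|_r,\qquad\|Q\Delta v\|\lesssim h^{r-2}\|v\|_r .
\end{equation}

\emph{The local part.} For $\phi\in\Pp(K)$, the divergence theorem gives $\int_{\partial K}(\nabla v-\Pi\nabla v)\cdot\n\,\phi=\int_K\phi\,\Delta v$. Hence
\[
\B(v_h-Iv,\phi)=-(\Delta v,\phi)+O(h^{-1}\delta_K\|\phi\|_K).
\]
Define $\phi_v\in W_h^\perp$ by $\B(\phi_v,\phi)=\B(v_h-Iv,\phi)$ for all $\phi\in W_h^\perp$. This problem decouples over the elements, and $\B(\phi,\phi)\gtrsim h^{-1}\|\phi\|^2$ by \eqref{energy} and \eqref{isometry}. This gives the first of the following bounds, and \eqref{toptop} then gives the second:
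\begin{equation}\label{local}
\|\phi_v\|_K\lesssim h\|Q\Delta v\|_K+\delta_K,\qquad \|\phi_v+\theta Q\Delta v\|_K\lesssim h^2\|Q\Delta v\|_K+\delta_K .
\end{equation}

\emph{The remainder.} Let $\varepsilon_v=v_h-Iv-\phi_v\in X_h$. By \eqref{consistency},
\begin{equation}\label{erroreq}
\B(\varepsilon_v,w)=-(\bm b\,\eta_0,\nabla w)+\langle\eta_1,[w]\rangle,
\end{equation}
where $\eta_0=v-\Pi v-\phi_v$ and $\eta_1=m-(\nabla v-\Pi\nabla v)\cdot\n-\tau\phi_v$. By \eqref{approx} and \eqref{local},
\[
\|\eta_0\|+h^{1/2}\|\eta_1\|_{\dT}\lesssim\mathbb E:=h^{r-1}\|v\|_r .
\]
So $|\B(\varepsilon_v,w)|\lesssim\mathbb E\|w\|_{1,h}$, and $\B(\varepsilon_v,\cdot)$ vanishes on $W_h^\perp$ by construction. Split $\varepsilon_v=\varepsilon^\flat+\varepsilon^\perp$ by Lemma~\ref{lem:split}. Then \eqref{energy} and \eqref{toptest} give
\begin{gather*}
\|G\varepsilon_v\|^2\le\B(\varepsilon_v,\varepsilon_v)=\B(\varepsilon_v,\varepsilon^\flat)\lesssim\mathbb E\,\|G\varepsilon_v\|,\\
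h^{-1}\|\varepsilon^\perp\|^2\lesssim\B(\varepsilon^\perp,\varepsilon^\perp)=-\B(\varepsilon^\flat,\varepsilon^\perp)\lesssim\|\varepsilon^\flat\|_{1,h}\|\varepsilon^\perp\| .
\end{gather*}
Since $\|\varepsilon^\perp\|_{1,h}\lesssim h^{-1}\|\varepsilon^\perp\|$, we conclude that
\begin{equation}\label{H1}
\|G\varepsilon_v\|+\|\varepsilon_v\|_{1,h}+\|\varepsilon_v\|_{L^6(\Omega)}\lesssim\mathbb E .
\end{equation}
Now \eqref{s1} follows from
\begin{equation}\label{decomp}
E(v)=(\Pi v-v)+\phi_v+\varepsilon_v,\qquad Gv_h=\Pi\nabla v+G\varepsilon_v .
\end{equation}

For \eqref{s2} take $r=2$. The embedding $H^2(\Omega)\subset C^{0,1/2}(\overline\Omega)$ gives
\[
h^{-d/2}\delta_K\lesssim\|v-\Pi v\|_{L^\infty(\Omega)}\lesssim h^{1/2}\|v\|_2 .
\]
By inverse inequalities, \eqref{local} and \eqref{H1}, the maximum norms of $\phi_v+\theta Q\Delta v$ and $\varepsilon_v$ are $\lesssim(h^{2-d/2}+h^{1/2})\|v\|_2$ and $\lesssim h^{1-d/6}\|v\|_2$, respectively. As $d\le3$, this proves \eqref{s2}.

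\emph{Duality.} Let $k\ge1$, and let $\Psi\in H^1_0(\Omega)$ solve $-\Delta\Psi-\bm b\cdot\nabla\Psi=\varepsilon_v$. Its HDG approximation, for the other form, splits as $\Psi_h=I\Psi+\phi_\Psi+\varepsilon_\Psi$. By \eqref{energy},
\[
\|\varepsilon_v\|^2=\B(\varepsilon_v,\Psi_h)=\B(\varepsilon_v,I\Psi)+\B(\varepsilon_v,\varepsilon_\Psi).
\]
The last term is $\lesssim h\mathbb E\|\Psi\|_2$ by \eqref{H1} for $\Psi$. Since $\Pi_0\eta_0=0$ and $\|[I\Psi]\|_{\dT}\lesssim h^{3/2}\|\Psi\|_2$, equation \eqref{erroreq} gives
\[
\B(\varepsilon_v,I\Psi)=-\big(\eta_0,\bm b\cdot\nabla\Pi\Psi-\Pi_0(\bm b\cdot\nabla\Psi)\big)+\langle\eta_1,[I\Psi]\rangle\lesssim h\mathbb E\|\Psi\|_2 .
\]
Thus $\|\varepsilon_v\|\lesssim h^r\|v\|_r$. As $\Pi_0E(v)=\Pi_0\varepsilon_v$, the first bound in \eqref{s3} follows with \eqref{s1}. The second follows from \eqref{approx}, \eqref{local} and \eqref{decomp}.
\end{proof}

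\begin{lemma}\label{lem:operator}
Let $F\in L^2(\Omega)$. For $k\ge0$,
\begin{equation}\label{o1}
\|S_hF-SF-\theta QF\|_{L^\infty(\Omega)}\lesssim h^{1/2}\|F\| .
\end{equation}
For $k\ge1$, the expansion \eqref{intro_exp} holds, and
\begin{equation}\label{o2}
\|S_hF\|+\|GS_hF\|\lesssim\|F\|_{-1,h},\qquad\|QS_hF-\theta QF\|\lesssim h\|F\|_{-1,h}.
\end{equation}
The same statements hold for $S^*$ and $S_h^*$.
\end{lemma}
\begin{proof}
With $v=SF$ we have
\[
S_hF-SF-\theta QF=E(v)+\theta Q\Delta v-\theta Q(\bm b\cdot\nabla v).
\]
The last term has maximum norm $\lesssim h^{1-d/6}\|\nabla v\|_{L^6(\Omega)}$, and for $k\ge1$ it has $L^2$ norm $\lesssim h^2\|v\|_2$. So \eqref{s2} and \eqref{s3} give \eqref{o1} and \eqref{intro_exp}. Next, $\|v\|_1\lesssim\|F\|_{-1,h}$. The first bound in \eqref{o2} then follows from \eqref{s1} with $r=2$. The second follows from \eqref{intro_exp} and $\|Qv\|\lesssim h\|v\|_1$.
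\end{proof}

\subsubsection{Step 2: The upper bounds in Theorem~\ref{thm1}.}

Let $E_y=E(y)$ for the form $\B_1$, and let $E_z=E(z)$ for the form $\B_2$. With or without box constraints, the errors $e_y=y_h-y$, $e_z=z_h-z$ and $e_u=u_h-u$ satisfy
\begin{equation}\label{coupled}
e_y=E_y+S_he_u,\qquad e_z=E_z-S_h^*e_y .
\end{equation}
In Theorem~\ref{thm1} we have $\gamma e_u=e_z$. Put $\zeta_y=e_y-E_y$ and $\zeta_z=e_z-E_z$. Then
\[
\gamma\zeta_y-S_h\zeta_z=S_hE_z,\qquad\zeta_z+S_h^*\zeta_y=-S_h^*E_y .
\]
Test these equations with $\zeta_y$ and $\zeta_z$, respectively, and add them. The mixed terms cancel, and \eqref{o2} and \eqref{s3} give
\begin{equation}\label{zeta}
\|\zeta_y\|+\|\zeta_z\|+\|e_y\|_{-1,h}+\|e_z\|_{-1,h}\lesssim\|E_y\|_{-1,h}+\|E_z\|_{-1,h}\lesssim h^s\|y\|_s+h^t\|z\|_t .
\end{equation}
Together with Lemma~\ref{lem:single}, this proves \eqref{expansion} and the scalar bounds in \eqref{upper}. The flux errors differ from those in \eqref{s1} by $GS_he_u$ and $GS_h^*e_y$, up to sign. These are bounded by \eqref{o2} and \eqref{zeta}.

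\subsubsection{Step 3: The lower bounds in Theorem~\ref{thm1}.}

On a reference simplex, fix a smooth compactly supported function whose projection onto $\mathcal P_k$ is a nonzero element of $\Pp$. A bump function times a suitable polynomial will do. For small $h$ there are an element $K$ and a point $x_K\in K$ with $B(x_K,4h)\subset\Omega$. Transport the fixed function affinely to $K$ and normalize it. This gives $F\in C_c^\infty(\operatorname{int}K)$ with
\[
\|F\|=1,\qquad F\perp\mathcal P_{k-1}(K),\qquad\|QF\|\simeq1,\qquad\|\nabla F\|\lesssim h^{-1}.
\]
Solve $-\Delta\psi_0=F$ in $B(x_K,4h)$ with zero boundary values. Let $\psi$ be $\psi_0$ times a scaled cutoff function that equals one on $B(x_K,2h)$ and is supported in $B(x_K,3h)$. Then $-\Delta\psi=F$ on $K$, and $\Delta\psi=0$ on the neighbors of $K$. By scaling,
\begin{equation}\label{psinorm}
\|\psi\|_r\lesssim h^{2-r},\qquad 2\le r\le k+2 .
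\end{equation}

Take the data for which $(y,z)=(\psi,0)$. By \eqref{expansion} and \eqref{zeta} with $s=t=2$, we have $Qe_y=-\theta Q\Delta\psi+O(h^2)$ and $\|e_y\|_{-1,h}\lesssim h^2$. Since $z_h=-S_h^*e_y$, estimate \eqref{o2} gives
\begin{equation}\label{Qz}
Qz_h=\theta^2Q\Delta\psi+O(h^3).
\end{equation}
For small $h$ it follows that $\|e_y\|\gtrsim h$ and $\gamma\|e_u\|=\|e_z\|\gtrsim h^2$. Since $\nabla\cdot\bm q_h\in\mathcal P_{k-1}(K)$, we also have
\[
1=(\nabla\cdot(\bm q-\bm q_h),F)=-(\bm q-\bm q_h,\nabla F)\lesssim h^{-1}\|\bm q-\bm q_h\| .
\]

It remains to treat $\bm p-\bm p_h=-\bm p_h$. Let $\phi=Qz_h|_K$, so that $\|\phi\|_K\gtrsim h^2$. Let $\mu\in M_h(o)$ equal $\phi$ on $\partial K$ and vanish on all other faces. Testing the second equation of \eqref{HDG} with $(0,\mu)$ gives
\[
\langle\bm p_h\cdot\n+\tau_2[z_h],\mu\rangle=0,
\]
because the terms with $\bm\beta\cdot\n\,\widehat z_h$ cancel across faces. Replace $[z_h]$ by $Qz_h$, using \eqref{jumpQ}. By \eqref{Qz}, $Qz_h=O(h^3)$ on the neighbors of $K$. With \eqref{toptop} we obtain, for small $h$,
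\[
h^{-1}\|\phi\|_K^2\lesssim\int_{\partial K}\tau_2\phi^2\lesssim h^{-1}(\|\bm p_h\|+h^3)\|\phi\|_K .
\]
Thus $\|\bm p_h\|\gtrsim h^2$.

By \eqref{psinorm}, $h\gtrsim h^{s-1}\|\psi\|_s$ and $h^2\gtrsim h^s\|\psi\|_s$, so all five lower bounds hold. For $(y,z)=(0,\psi)$ we have $y_h=\gamma^{-1}S_he_z$, and the same argument applies with the two equations exchanged. This proves Theorem~\ref{thm1}.

\subsubsection{Step 4: A lower bound for $Q$ applied to a jump or a kink.}

We write $\omega_+^1=\max\{\omega,0\}$, and $\omega_+^0$ for the indicator function of $\{\omega>0\}$.

\begin{lemma}\label{lem:cut}
Let $j\in\{0,1\}$, and let $\omega$ be $C^2$ near $x_0\in\Omega$, with $\omega(x_0)=0$ and $\nabla\omega(x_0)\neq0$. There are $\chi$, $\bm\nu$ and $c>0$ such that every sufficiently fine mesh has a shift containing a set $\mathcal C$ of elements with
\[
\sum_{K\in\mathcal C}\|Q\omega_+^j\|_K^2\gtrsim h^{2j+1}.
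\]
On each $K\in\mathcal C$ we have $|\omega|\lesssim h$, and $\omega\le-ch$ on a copy $K_0\subset K$ of $K$ scaled by $1/4$.
\end{lemma}
\begin{proof}
On a reference simplex $\widehat K$, consider the compact set of affine functions $\ell$ with minimum $0$ and maximum $1$. The function
\[
\Phi(\ell)=\int_{1/2}^1\|Q(\ell-\alpha)_+^j\|_{\widehat K}^2\,d\alpha
\]
is continuous on this set. To see that it is positive, let $e$ be the face opposite a vertex at which $\ell=0$, so that $\{\ell=1\}\cap\widehat K\subset e$. By Lemma~\ref{lem:top}, some $\phi\in\Pp(\widehat K)$ equals one on $e$. For $\alpha<1$ close to $1$, $\phi$ is positive where $\ell>\alpha$, and so $\int_{\widehat K}\phi\,(\ell-\alpha)_+^j>0$. Hence $\min\Phi>0$.

Let $\bm\nu=\nabla\omega(x_0)/|\nabla\omega(x_0)|$. Take a ball $B$ about $x_0$ such that, on the closed concentric ball $2B\subset\Omega$, the function $\omega$ is $C^2$ and $\bm\nu\cdot\nabla\omega\ge\frac12|\nabla\omega|>0$. Let $\chi=1$ on $2B$. The number of elements $K\in\Th$ that contain a point $x_K\in B$ with $\omega(x_K)=0$ is $\gtrsim h^{1-d}$, since they cover a fixed piece of a hypersurface.

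The shift with parameter $\lambda$ translates each such $K$ to $K^\lambda=K+\lambda h\bm\nu$. Taylor expansion at $x_K$ gives, uniformly for $x\in K$,
\[
\omega(x+\lambda h\bm\nu)=a_K\big(\ell_K(x)-\alpha_K(\lambda)\big)+O(h^2).
\]
Here $a_K\simeq h$ is the oscillation of $x\mapsto\nabla\omega(x_K)\cdot x$ on $K$, and $\ell_K$ is affine with range $[0,1]$ on $K$. The function $\alpha_K$ is affine, with $\alpha_K(0)\in[0,1]$ and $\frac12\le|\alpha_K'|\lesssim1$. In particular, $\alpha_K([-2,2])\supset[0,1]$. Dropping the $O(h^2)$ term changes $\omega_+^j$ by $o(h^{j+d/2})$ in $L^2(K^\lambda)$, uniformly in $K$ and $\lambda$.

Let $\mathcal C_\lambda$ consist of those $K^\lambda$ with $\alpha_K(\lambda)\in[\frac12,1]$. Since $Q$ commutes with affine changes of variables, for small $h$ we get
\[
\int_{-2}^2\sum_{K^\lambda\in\mathcal C_\lambda}\|Q\omega_+^j\|^2_{K^\lambda}\,d\lambda\gtrsim h^{1-d}\,h^{2j+d}\min\Phi .
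\]
Choose $\lambda$ for which the integrand is at least its mean, and let $\mathcal C=\mathcal C_\lambda$. To obtain $K_0$, shrink the element by the factor $1/4$ toward a vertex where $\ell_K=0$. On this copy, $\omega\le-a_K/4+O(h^2)$.
\end{proof}

\subsubsection{Step 5: The barriers $3/2$ and $7/2$.}

\emph{Case (i).} We have $y,z\in H^2(\Omega)$, and $-\Delta z-y_d=\bm\beta\cdot\nabla z-y\in H^1(\Omega)$. So \eqref{expansion} with $s=t=2$ gives
\[
\gamma e_u=\theta Qy_d+O(h^2).
\]
The function $Qy_d$ vanishes on elements that do not meet the sphere, and the remaining elements have total measure $\lesssim h$. This proves the upper bound. The lower bound follows from Lemma~\ref{lem:cut} with $j=0$.

\emph{Case (ii), regularity.} We apply interior regularity repeatedly and use the smoothness near $\partial\Omega$. From $u\in L^2$ we get $y\in H^2$ and $z\in H^4$. Then $u\in H^1$, so $y\in H^3(\Omega)$ and $z\in H^5(\Omega)\subset C^2(\overline\Omega)$. The set $\Sigma$ is compact in $\Omega$, because $z=0$ on $\partial\Omega$.

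Let $\Proj_h$ be the convolution of $\Proj$ with an even mollifier of width $h$, and let $\widetilde u=\Proj_h(z/\gamma)$. Since $\nabla z\ne0$ on $\Sigma$, the set on which $z/\gamma$ is within $h$ of $u_a$ or $u_b$ has measure $\lesssim h$. Therefore
\[
\|u-\widetilde u\|\lesssim h^{3/2},\qquad\|\widetilde u\|_2\lesssim h^{-1/2}.
\]
Fix $\chi_0\in C_c^\infty(\Omega)$ equal to one near $\Sigma$, and write $y=y_1+y_2$ with
\[
y_1=(1-\chi_0)y+\chi_0\big(y-S(u-\widetilde u)\big),\qquad y_2=\chi_0S(u-\widetilde u).
\]
The function $y$ is $H^4$ away from $\Sigma$, and $y-S(u-\widetilde u)$ solves the state equation with source $f+\widetilde u$. Interior regularity gives $\|y_1\|_4\lesssim h^{-1/2}$, and we also have $\|y_2\|_2\lesssim h^{3/2}$. Applying \eqref{s3} to both parts, we find
\begin{equation}\label{Ey}
\|E_y\|_{-1,h}\lesssim h^{7/2}\quad(k\ge2),\qquad\|E_y+\theta Q\Delta y\|\lesssim h^{7/2}\quad(k\ge3).
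\end{equation}
For $k=1$, \eqref{s3} gives $\|E_y\|_{-1,h}\lesssim h^3$. By \eqref{s1}, $\|E_z\|\lesssim h^{\min\{k+1,4\}}$.

\emph{Case (ii), upper bound.} The inequality $(\Proj a-\Proj a')^2\le(a-a')(\Proj a-\Proj a')$ and \eqref{coupled} give
\[
\gamma\|e_u\|^2\le(e_z,e_u)=(E_z-S_h^*E_y,e_u)-\|S_he_u\|^2 .
\]
Hence $\|e_u\|\lesssim\|E_z\|+\|E_y\|_{-1,h}\lesssim h^{\min\{k+1,7/2\}}$.

\emph{Case (ii), lower bound.} Let $k\ge3$. By \eqref{coupled}, \eqref{Ey}, \eqref{o2} and the upper bound,
\[
\|e_y+\theta Q\Delta y\|+\|e_y\|_{-1,h}+\|e_z\|\lesssim h^{7/2}.
\]
Since $-\Delta y-u=f-\bm\beta\cdot\nabla y\in H^2(\Omega)$, we get $Qe_y=\theta Qu+O(h^3)$. Then \eqref{coupled} and \eqref{o2} give
\begin{equation}\label{Qez}
Qe_z=-\theta Qe_y+O(h^4)=-\theta^2Qu+O(h^4).
\end{equation}

Suppose that $z(x_0)=\gamma u_b$ for some $x_0$; the case of $u_a$ is symmetric. Apply Lemma~\ref{lem:cut} with $j=1$ and $\omega=z/\gamma-u_b$, and work on the shifted mesh. On the elements of $\mathcal C$ we have $u=z/\gamma-\omega_+^1$. Since $\|Qz\|\lesssim h^2$, equation \eqref{Qez} yields
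\[
\Big(\sum_{K\in\mathcal C}\|Qe_z\|_K^2\Big)^{1/2}\gtrsim h^{7/2}
\]
for small $h$.

It remains to show that this error is not removed by $\Proj$. An inverse inequality gives
\[
\|e_z\|_{L^\infty(\Omega)}\lesssim h^{-d/2}\|z_h-\Pi z\|+\|z-\Pi z\|_{L^\infty(\Omega)}\lesssim h^2 .
\]
On each $K_0$, both $z/\gamma$ and $z_h/\gamma$ therefore lie in $(u_a,u_b)$ for small $h$, so $e_z=\gamma e_u$ there. By equivalence of norms on polynomials,
\[
\|Qe_z\|_K\le\|z_h-\Pi z\|_K\lesssim\|z_h-\Pi z\|_{K_0}\le\gamma\|e_u\|_{K_0}+\|z-\Pi z\|_K .
\]
Summing the squares over $\mathcal C$ gives $h^{7/2}\lesssim\|e_u\|+h^4$. This proves Theorem~\ref{thm2}.

\subsubsection{Step 6: The limits for point observations.}

Lemma~\ref{lem:zeros}, compactness on the reference simplex, and the assumption for $k=1$ give $\sum_j\phi_j(x_i)^2\simeq|K_i|^{-1}$. Hence $\rho_{i,h}\simeq h^{2-d}$.

Define $A,A_h,D_h:L^2(\Omega)\to\mathbb R^N$ by
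\[
(AF)_i=(SF)(x_i),\qquad(A_hF)_i=(S_hF)|_{K_i}(x_i),\qquad(D_hF)_i=(\theta QF)|_{K_i}(x_i).
\]
By \eqref{o1},
\begin{equation}\label{Ah}
\|A_h-A-D_h\|\lesssim h^{1/2}
\end{equation}
in operator norm. The adjoint $D_h^*$ maps the $i$th unit vector to $\theta_{K_i}\sum_j\phi_j(x_i)\phi_j$, which is supported in $K_i$. For small $h$ these elements are distinct, so $D_hD_h^*=R_h:=\operatorname{diag}(\rho_{i,h})$.

The range of $S$ contains $C_c^\infty(\Omega)$. Thus $A$ is onto and $A^*$ is injective. With $M=AA^*$, the normal equations give
\begin{equation}\label{formulas}
u=A^*(\gamma I+M)^{-1}\xi\neq0,\qquad u_h=A_h^*(\gamma I+A_hA_h^*)^{-1}\xi ,
\end{equation}
and the discrete optimal cost is $\frac\gamma2\,\xi\cdot(\gamma I+A_hA_h^*)^{-1}\xi$.

Let $d=3$. By \eqref{Ah}, $\|A_h^*a\|\simeq h^{-1/2}|a|$ for all $a\in\mathbb R^N$ when $h$ is small. So \eqref{formulas} gives assertion (ii), and $u_h\to0\ne u$.

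Let $d=2$. For each $a\in\mathbb R^N$, the functions $D_h^*a$ are bounded in $L^2(\Omega)$ and the measure of their supports tends to zero. They therefore tend to zero weakly, and $AD_h^*\to0$. By \eqref{Ah}, $A_hA_h^*=M+R_h+o(1)$. If $R_h\to R$ along a subsequence, then
\[
u_h\rightharpoonup u^R:=A^*(\gamma I+R+M)^{-1}\xi .
\]
This is the minimizer of \eqref{wrong}, since a diagonal matrix $W$ of weights replaces $\gamma I$ in \eqref{formulas} by $\gamma W^{-1}$.

If $u^R=u$, then by injectivity of $A^*$ one vector $a$ solves both $(\gamma I+M)a=\xi$ and $(\gamma I+R+M)a=\xi$. Then $Ra=0$. Since $R$ is positive definite, $\xi=0$, a contradiction. Every subsequence has a further subsequence along which $R_h$ converges, so Theorem~\ref{thm3} is proved.

The restriction for $k=1$ cannot be dropped. If every $x_i$ is the barycenter of $K_i$, then $D_h=0$, and \eqref{Ah} and \eqref{formulas} give $\|u-u_h\|\lesssim h^{1/2}$.

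\section{Examples}
\label{sec:examples}

Both examples are analytical. The first shows that the hypotheses of Theorem~\ref{thm2}(ii) can be met. The second shows the size of the defect in Theorem~\ref{thm3}.

\begin{example}
Let $\bm\beta=0$, $g=0$ and $0\in\Omega$, and let $\gamma$, $u_a$, $u_b$ be arbitrary. For $0<\epsilon\le1$, consider the radial solution of
\[
-\Delta Y=\Proj(Z/\gamma),\qquad\Delta Z=Y,\qquad Y(0)=-1,\quad Z(0)=\gamma u_b+\epsilon .
\]
It exists by Picard iteration for the integrated radial equations, since $\Proj$ is Lipschitz. Since $\Proj$ is bounded, $Y\le-1/2$ on a ball in $\Omega$ whose radius does not depend on $\epsilon$. On this ball $Z'(r)\le-r/(2d)$. For small $\epsilon$, the function $Z$ therefore crosses $\gamma u_b$ with nonzero slope at a radius $r_0$ inside the ball, and $0<Z<\gamma u_b$ on an annulus $r_0<r<r_1$ inside the ball. On the annulus the system is linear, so $Y$ and $Z$ are smooth there.

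Let $\eta\in C_c^\infty(B(0,r_1);[0,1])$ equal one near $\overline{B(0,r_0)}$. Set
\[
y=\eta Y,\qquad z=\eta Z,\qquad u=\Proj(z/\gamma),\qquad f=-\Delta y-u,\qquad y_d=y-\Delta z .
\]
The data $f$ and $y_d$ vanish near $\overline{B(0,r_0)}$ and belong to $C_c^\infty(\Omega)$. The triple $(y,z,u)$ solves the optimality system, and $\Sigma$ is the sphere $r=r_0$. So for these smooth data, no degree $k$ gives an order above $7/2$ on the shifted meshes.
\end{example}

\begin{example}
Let $\Omega=(0,1)^2$, $\bm\beta=0$ and $\tau_1=\tau_2=1$, and observe the state at $x_1=(\frac12,\frac12)$. Use uniform meshes of right isosceles triangles that have $x_1$ as a vertex. Let $\lambda$ be the barycentric coordinate of this vertex in $K=K_1$.

In the standard orthogonal basis of $\Pp(K)$ \cite{DX}, the only function that does not vanish at $x_1$ is the Jacobi polynomial $P_k^{(1,0)}(2\lambda-1)$. Its value there is $k+1$, and its squared norm is $|K|/(k+1)$. Also $\theta_K=|K|/((k+1)|\partial K|)$. So for every $h$,
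\[
\rho_{1,h}=\rho:=(k+1)\frac{|K|}{|\partial K|^2}=(k+1)\frac{3-2\sqrt2}{4}.
\]
The number $M$ is the squared $L^2$ norm of the Green's function with pole $x_1$. Its sine series gives
\[
M=\frac4{\pi^4}\sum_{m,n\ge1\ \mathrm{odd}}\frac1{(m^2+n^2)^2}\approx0.0116 .
\]
By Theorem~\ref{thm3},
\[
u_h\rightharpoonup\frac{\gamma+M}{\gamma+M+\rho}\,u .
\]
For $\gamma=10^{-2}$ the factor is about $0.33$ when $k=0$ and about $0.20$ when $k=1$. It decreases to zero as $k$ grows, so raising the degree makes the limit worse.
\end{example}

\section{Conclusions}

With bounded stabilization on quasi-uniform meshes, the solution operator of the HDG method of \cite{HSSZZ} contains the local term $\theta Q$ of size $h$. For solutions in $H^{k+2}$ this term is compatible with order $k+1$. For less regular problems it produces the sharp orders of Theorem~\ref{thm1}, the barriers of Theorem~\ref{thm2}, and the wrong limits of Theorem~\ref{thm3}.

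The term is explicit and can be subtracted element by element. If $y_h-\theta Qu_h$ is observed in place of $y_h$ in \eqref{pointcost}, then \eqref{Ah} and \eqref{formulas} show that the control converges with order at least $1/2$ for every $k$. We have not determined whether the same correction lifts the barrier $7/2$.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
For $k=0$, the space $\Pp(K)$ consists of the constants. For $k=1$, it consists of the affine functions that vanish at the barycenter. Let $k\ge2$.

First, the spaces $\mathcal P_k^\perp(e)$ and $\mathcal P_{k-1}^\perp(e)$ of a face $e$ cannot both vanish at a point $x'$. Otherwise the reproducing kernel $\kappa\neq0$ of $\mathcal P_k(e)$ at $x'$ would have degree at most $k-2$. Applying it to $|\cdot-x'|^2\kappa\in\mathcal P_k(e)$ would give $\int_e|\cdot-x'|^2\kappa^2=0$, which is impossible.

Now let $x_e$ be the vertex opposite $e$, with barycentric coordinate $\lambda$. Write each $x\ne x_e$ in $K$ as $x=\lambda x_e+(1-\lambda)x'$ with $x'\in e$. Put $\lambda_*=1/(2k+d-1)$. We claim that the polynomials
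\begin{equation}\label{basis}
(1-\lambda)^k\psi(x'),\quad\psi\in\mathcal P_k^\perp(e),\qquad\qquad(\lambda-\lambda_*)(1-\lambda)^{k-1}\psi(x'),\quad\psi\in\mathcal P_{k-1}^\perp(e),
\end{equation}
belong to $\Pp(K)$; they are part of the classical basis in \cite{DX}. Indeed, $dx$ is a constant multiple of $(1-\lambda)^{d-1}d\lambda\,dx'$. For fixed $\lambda$, a function $w\in\mathcal P_{k-1}(K)$ is a polynomial of degree at most $k-1$ in $x'$. Its part of degree $k-1$ is $(1-\lambda)^{k-1}$ times a polynomial independent of $\lambda$. So the first family is orthogonal to $w$, and the second is too, because
\[
\int_0^1(\lambda-\lambda_*)(1-\lambda)^{2k+d-3}\,d\lambda=0 .
\]

Let $x\in K$ be a common zero of $\Pp(K)$. By \eqref{basis} and the first observation, each barycentric coordinate of $x$ equals $1$ or $\lambda_*$. If one of them were $1$, another would be $0$. So they all equal $\lambda_*$, and $(d+1)\lambda_*=1$. This forces $k=1$, a contradiction.
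\end{proof}

\end{document}
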